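# When is the gravity of learning curve defied? Matching bounds and a sharp criterion for nearest neighbour anomaly detectors

Claude

*Autonomous unpublished manuscript*

**Abstract** Ting, Washio, Wells and Aryal bounded the expected AUC of the nearest neighbour anomaly detector and inferred that a finite sample size is optimal. We replace their bounds with upper and lower bounds on the error that agree up to constants, allow any anomaly distribution, and also cover kNN and ensembles. For a single detector and Lipschitz densities, we obtain the first two terms of the learning curve exactly. When anomalies are sufficiently rare, no finite sample is optimal if the normal and anomalous regions share a surface. Otherwise a sharp threshold on their surface-to-volume ratios decides whether more data eventually hurts, and we determine the asymptotic size of the optimal sample for separated regions above this threshold.

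**Keywords** Learning curve · Anomaly detection · Nearest neighbour · Boundary effect · AUC

## 1 Introduction

A learning curve records the error of an algorithm against the size of its training set, and it is normally expected to fall. Nearest neighbour anomaly detectors often do best with a small sample. Ting et al. (2017) named this behaviour *gravity-defiant*.

Their main theorem concerns a sample of size $\psi$ from a population with a proportion $\alpha$ of normal instances. It has the form

$$C_L\,\alpha^\psi\rho_L(\psi)+O((1-\alpha)\psi)<\langle AUC\rangle<C_U\,\psi\alpha^\psi\rho_U(\psi)+O((1-\alpha)\psi^2), \tag{1}$$

where $\rho_L$ and $\rho_U$ are differences of moments of a covering radius and an inradius. A finite optimum is inferred from the peak of $\psi\alpha^\psi$.

This leaves the shape of the curve undetermined. The two sides of (1) do not match, and the remainders are not small at the peak. Moreover, the AUC in (1) is that of a sample from which the anomalies have been removed.

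We analyse the detector trained on the contaminated sample. Our contributions are as follows.

1. We give upper and lower bounds on the error $1-\langle AUC\rangle$ that differ only in their constants (Theorem 1). The constants do not depend on $\psi$, $\alpha$ or the anomaly distribution. The bounds include kNN and ensembles.
2. For the single nearest neighbour detector (1NN) in dimension $d$, we find the limit of the curve, the exact coefficient of $\psi^{-1/d}$, and the asymptotic effect of one more instance (Theorem 2).
3. For rare anomalies, we decide whether a finite optimal sample size exists, apart from explicit equality cases (Theorem 3). In particular, none exists when the data space is open and connected.
4. For separated regions above the threshold of Theorem 3, we show that the optimal size is either bounded or asymptotic to an explicit multiple of $\ln(1/(1-\alpha))$ (Theorem 4).

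Contributions 2–4 assume Lipschitz densities.

Section 2 reviews earlier work and Sect. 3 states the results. Sections 4 and 5 interpret them, and Sects. 6 and 7 give a discussion and conclusion. The proofs are in the Appendix.

## 2 Earlier analyses of nearest neighbour anomaly detectors

Sugiyama and Borgwardt (2013) proposed scoring an instance by its distance to one small random sample. They bounded the probability of successful detection from below, using the fact that a small sample is unlikely to contain anomalies. Ting et al. (2017) added the geometric model that we use, and theirs is the closest work to ours. They argued informally for an extension to ensembles and left the analysis of kNN open.

Later theory treats other regimes. Gu et al. (2019) gave separation guarantees when the fraction of the sample used as neighbours exceeds the contamination rate. Cai et al. (2025) proved convergence rates for the AUC regret of bagged weighted distances, with uniformly distributed anomalies and growing numbers of neighbours and bags. Wilkinghoff and Tan (2026) bounded the AUC of a fixed reference set from below through the means and variances of the scores. None of these results determines whether a finite sample size is optimal. Non-monotone learning curves in other tasks are surveyed by Viering and Loog (2023).

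Several of our tools have precedents. Psaltis et al. (1994) derived an exact integral and an expansion in powers of $\psi^{-1/d}$ for the nearest neighbour classifier. Evans et al. (2002) used convexity to bound the mass of small balls. Liitiäinen et al. (2010) computed the first boundary correction to the moments of nearest neighbour distances. Covering by cubes is standard in nearest neighbour regression (Györfi et al. 2002). Our problem requires a comparison of two dependent distances, with remainders that stay small relative to a vanishing contamination rate.

## 3 Theoretical analysis

### 3.1 Preliminary

We work in Euclidean $\mathbb R^d$, $d\ge1$. Let $B(x,r)$ be the closed ball and $\omega$ the volume of the unit ball.

The data space $\mathcal X$ is the disjoint union of a normal region $\mathcal X_N$ and an anomalous region $\mathcal X_A$. Each is a finite disjoint union of bounded convex sets with non-empty interior, called *pieces*. Rescaling does not affect the AUC, so we assume $\operatorname{diam}\mathcal X\le1$.

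The distributions $P_N$ and $P_A$ have densities $f_N$ and $f_A$. Each density lies between two positive constants on its own region and vanishes elsewhere. With contamination rate $\varepsilon=1-\alpha\in[0,1/2]$, the data follow

$$P=\alpha P_N+\varepsilon P_A,\qquad p=\alpha f_N+\varepsilon f_A .$$

There are constants $0<c_\ell\le1\le c_u$ such that

$$P_N(B(y,r))\ge c_\ell r^d\quad(y\in\overline{\mathcal X_N},\ 0\le r\le1),\qquad P_N(B(x,r))\le c_ur^d\quad(x\in\mathbb R^d,\ r\ge0). \tag{2}$$

For the first inequality, note that if $y$ is in the closure of a piece $K$, then $y+r(K-y)\subseteq\overline K\cap B(y,r)$.

The letters $c$ and $C$ denote positive constants, independent of $\psi$ and $\varepsilon$, which may change from line to line. We write $F\asymp G$ for $cG\le F\le CG$.

### 3.2 Definitions of the detectors and their error

Let $\mathcal D_1,\dots,\mathcal D_t$ be independent samples, each of $\psi$ independent draws from $P$. Disjoint random subsamples of an i.i.d. dataset have this law. Let $q_j(x;\mathcal D)$ be the distance from $x$ to its $j$th nearest neighbour in $\mathcal D$. The anomaly score is

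$$S(x)=\frac1{kt}\sum_{i=1}^t\sum_{j=1}^k q_j(x;\mathcal D_i).$$

The choice $k=t=1$ is 1NN, $t=1$ is kNN, and $k=1$ is the ensemble aNNE. We put $m=kt$.

Let $A\sim P_A$ and $N\sim P_N$ be independent of each other and of the samples. The learning curve is

$$L(\psi)=1-\langle AUC\rangle=\Pr\{S(A)<S(N)\}+\tfrac12\Pr\{S(A)=S(N)\}.$$

### 3.3 Modelling the surfaces of $\mathcal X_N$ and $\mathcal X_A$

Let $\sigma$ be $(d-1)$-dimensional Hausdorff measure, which is counting measure when $d=1$. A convex body has a unique supporting hyperplane at $\sigma$-almost every boundary point (Schneider 2014, Sect. 2.2).

Call a boundary point $b$ of a piece *regular* if every piece whose closure contains $b$ has a unique supporting hyperplane there. Almost every boundary point is regular. Under magnification about a regular point, each such piece converges to a half-space. Since the pieces are disjoint, at most two meet there, and they lie on opposite sides.

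The *surface* $\Sigma_N$ consists of the regular boundary points of normal pieces that have no normal piece on the other side. The surface $\Sigma_A$ is defined likewise. The *interface* is $\Sigma_I=\Sigma_N\cap\Sigma_A$.

### 3.4 Characterisation of the AUC

An anomaly can receive a low score because it is near the normal region, or because sampled anomalies mask it. Let $\delta(x)=\operatorname{dist}(x,\mathcal X_N)$ and $\phi(s)=\min(1,s)^m$. We measure the two effects by

$$\Phi_\lambda(\psi)=E\big(1-\lambda\,\delta(A)^d\big)_+^{\psi},\qquad M(\psi)=E\,\phi\Big(\varepsilon\psi\,P_A\big(B(A,\psi^{-1/d})\big)\Big).$$

In Lemmas 1–3 and Theorem 1, **$P_A$ may be any probability distribution** with $\operatorname{diam}(\mathcal X_N\cup\operatorname{supp}P_A)\le1$. It may have atoms or overlap $\mathcal X_N$. An instance is then called normal or anomalous according to the component that generated it. The constants in these four results depend only on $d,k,t,c_\ell,c_u$.

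**Lemma 1** *(i) For $\xi\ge0$, $h>0$ and $s\ge1$,*

$$E\,\phi\big(\xi P_A(B(A,sh))\big)\le Cs^{d(m+1)}\,E\,\phi\big(\xi P_A(B(A,h))\big).$$

*(ii) If $\psi'\ge\psi\ge1$, then $M(\psi')\ge cM(\psi)$. In particular, $M(\psi)\ge c\,\varepsilon^m$.*

**Lemma 2** *There is a constant $\lambda>0$ such that $L(\psi)\le C\{\Phi_\lambda(\psi)+M(\psi)\}$ for $\psi\ge m+k-1$.*

**Lemma 3** *There is a constant $\Lambda\ge1$ such that $L(\psi)\ge c\max\{\Phi_\Lambda(\psi),M(\psi)\}$ for $\psi\ge k$.*

Together, Lemmas 2 and 3 give the replacement for (1).

**Theorem 1** *For every anomaly distribution as above, every $\alpha\in[1/2,1]$ and every $\psi\ge kt+k-1$,*

$$c\,\{\Phi_\Lambda(\psi)+M(\psi)\}\ \le\ 1-\langle AUC\rangle\ \le\ C\,\{\Phi_\lambda(\psi)+M(\psi)\}.$$

*For 1NN this holds at every $\psi\ge1$.*

In plain terms, the error is the sum of a proximity term, which decreases with $\psi$, and a masking term, which is non-decreasing up to a constant factor. The next corollary shows two very different outcomes.

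**Corollary 1** *Let $\psi\ge kt+k-1$.*

*(a) In the model of Sect. 3.1, suppose $\sigma(\Sigma_I)>0$. This always holds if $\mathcal X$ is open and connected. Then*

$$1-\langle AUC\rangle\asymp\psi^{-1/d}+\varepsilon^{kt}.$$

*(b) Suppose $P_A$ is uniform on a ball of volume at most $\varepsilon$, at distance at least $\delta_0>0$ from $\mathcal X_N$. Then, with constants that may depend on $\delta_0$ but not on the ball,*

$$c\min(1,\varepsilon\psi)^{kt}\le1-\langle AUC\rangle\le C\{e^{-c\psi}+\min(1,\varepsilon\psi)^{kt}\}.$$

In case (b), a sample of size $C\ln(1/\varepsilon)$ has error $O((\varepsilon\ln(1/\varepsilon))^{kt})$, whereas every $\psi\ge1/\varepsilon$ has error at least a constant.

### 3.5 The exact learning curve of 1NN

Bounds up to constants cannot locate a shallow minimum, so we now compute exactly. **For the rest of Sect. 3, $k=t=1$, the model is that of Sect. 3.1, and $f_N$ and $f_A$ are Lipschitz on $\mathcal X_N$ and $\mathcal X_A$, respectively.** Each density is extended by continuity to the closure of its region and is zero outside that closure.

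Put $U(x,y,r)=B(x,r)\cup B(y,r)$. For an independent $Z\sim P$, define

$$V=P\big(U(A,N,\min\{|Z-A|,|Z-N|\})\big),\qquad H(u)=\Pr\{|Z-A|<|Z-N|,\ V\le u\}.$$

**Lemma 4** *The variable $V$ is uniform on $[0,1]$, so $H$ is non-decreasing and 1-Lipschitz. For every $\psi\ge1$,*

$$L(\psi)=\int_0^1\psi(1-u)^{\psi-1}\,dH(u). \tag{3}$$

Split $H=H_N+H_A$ according to whether $Z$ is normal or anomalous. Let $L=L_N+L_A$ be the corresponding split of (3).

Let $\beta=1+1/d$, and let $v(s)$ be the fraction of the unit ball whose first coordinate is at most $s$. Define

$$L_\infty=E\,\frac{p(A)}{p(A)+p(N)},$$

$$J(a,a',w)=w\int_0^1\Big[\big(w+v(s)a+(1-v(s))a'\big)^{-\beta}-(w+a)^{-\beta}\Big]ds,$$

and

$$\begin{aligned}\kappa=\frac{\Gamma(\beta)}{\omega^{1/d}}\Big\{&\int_{\Sigma_N}f_N(b)\,E\,J\big(\alpha f_N(b),\varepsilon f_A(b),p(A)\big)\,d\sigma(b)\\&-\int_{\Sigma_A}f_A(b)\,E\,J\big(\varepsilon f_A(b),\alpha f_N(b),p(N)\big)\,d\sigma(b)\Big\}.\end{aligned} \tag{4}$$

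Note that $L_\infty\le C\varepsilon$ and that $\kappa$ is continuous in $\varepsilon$.

We also need two weighted surface-to-volume ratios and a dimensional constant:

$$s_N=\frac{\int_{\Sigma_N}f_N^{-1/d}\,d\sigma}{\int_{\mathcal X_N}f_N^{-1/d}\,dx},\qquad s_A=\frac{\int_{\Sigma_A}f_A^2\,d\sigma}{\int_{\mathcal X_A}f_A^2\,dx},\qquad \theta_d=\frac{\int_0^1(v^{-\beta}-1)\,ds}{\beta\int_0^1(1-v)\,ds}.$$

For uniform densities, $s_N$ and $s_A$ are ordinary surface-to-volume ratios. Convexity gives $\theta_d>1$, and direct integration gives $\theta_1=2$. Finally, put

$$\kappa_1=\frac{\Gamma(\beta+1)}{\omega^{1/d}}\Big(\int_0^1(1-v)\,ds\Big)\Big(\int_{\mathcal X_A}f_A^2\Big)\Big(\int_{\mathcal X_N}f_N^{-1/d}\Big)\,(\theta_ds_N-s_A).$$

**Lemma 5** *As $u\to0$, uniformly in $\varepsilon\in[0,1/2]$,*

$$H(u)=L_\infty u+\frac{\kappa+o(1)}{\Gamma(\beta+1)}\,u^\beta .$$

*If $\sigma(\Sigma_I)=0$, then $\kappa/\varepsilon\to\kappa_1$ as $\varepsilon\downarrow0$. In that case, as $u\to0$ and $\varepsilon\downarrow0$ at any relative rate,*

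$$H_A(u)=L_\infty u+\varepsilon\,\frac{\kappa_1+o(1)}{\Gamma(\beta+1)}\,u^\beta .$$

**Theorem 2** *As $\psi\to\infty$, uniformly in $\varepsilon\in[0,1/2]$,*

$$\langle AUC\rangle=1-L_\infty-(\kappa+o(1))\,\psi^{-1/d},$$

$$L(\psi+1)-L(\psi)=-\Big(\frac\kappa d+o(1)\Big)\psi^{-1-1/d}.$$

*If $\sigma(\Sigma_I)=0$, then as $\psi\to\infty$ and $\varepsilon\downarrow0$ at any relative rate,*

$$L_A(\psi)=L_\infty+\varepsilon(\kappa_1+o(1))\,\psi^{-1/d}. \tag{5}$$

Thus, beyond some sample size, every additional instance helps if $\kappa>0$ and hurts if $\kappa<0$.

### 3.6 Gravity-defiant behaviour

Call the curve *gravity-defiant* if $L(\psi)<L_\infty$ for some $\psi$. It then attains its minimum at a finite size, and $\psi_{opt}$ denotes any minimiser. Call it *gravity-compliant* if $L(\psi)>L_\infty$ for every $\psi$. In that case each sample size is beaten by all sufficiently large ones.

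A triple $(x,y,z)\in\mathcal X_A\times\mathcal X_N\times\mathcal X_N$ is *confusing* if $|z-x|<|z-y|$. Such triples exist exactly when an anomaly-free sample can rank some normal instance above some anomaly. They exist, for example, whenever $\operatorname{dist}(\mathcal X_A,\mathcal X_N)<\frac12\operatorname{diam}\mathcal X_N$.

For the case without confusing triples, let $A'$ be an independent copy of $A$ and put

$$W(\psi)=\psi\,E\Big[\mathbf 1\{|A'-A|<|A'-N|\}\big(1-P_N(U(A,N,|A'-A|))\big)^{\psi-1}\Big],\qquad W_\infty=|\mathcal X_N|\int f_A^2 .$$

**Theorem 3** *Fix $f_N$ and $f_A$. The following hold for all sufficiently small $\varepsilon>0$.*

*(a) If $\sigma(\Sigma_I)>0$, the curve is gravity-compliant. Moreover, $L(\psi)-L_\infty\asymp\psi^{-1/d}$ for all $\psi\ge1$.*

*(b) If $\sigma(\Sigma_I)=0$ and $s_A>\theta_ds_N$, the curve is gravity-defiant and eventually strictly increasing.*

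*(c) If $\sigma(\Sigma_I)=0$ and $s_A<\theta_ds_N$, the curve is eventually strictly decreasing. It is gravity-compliant if a confusing triple exists. If none exists, it is gravity-defiant when $W(\psi)<W_\infty$ for some $\psi$, and gravity-compliant when $W(\psi)>W_\infty$ for all $\psi$.*

When confusing triples exist, define

$$\mu=\inf\big\{P_N(U(x,y,|z-x|)) : (x,y,z)\text{ is confusing}\big\}.$$

**Theorem 4** *Suppose $\operatorname{dist}(\mathcal X_A,\mathcal X_N)>0$ and $s_A>\theta_ds_N$, and let $\varepsilon\downarrow0$. If a confusing triple exists, then $0<\mu<1$ and*

$$\psi_{opt}\sim\frac{\ln(1-\alpha)}{\ln(1-\mu)},\qquad L_\infty-L(\psi_{opt})\sim|\kappa_1|\,(1-\alpha)\,\psi_{opt}^{-1/d}.$$

*If none exists, $\psi_{opt}$ stays bounded.*

## 4 Analysis of the factors which shape the learning curve

The results separate three factors.

(a) *Contact between the regions.* An interface produces an error of order $\psi^{-1/d}$ that persists as $\varepsilon\to0$. For rare anomalies with a fixed density, it outweighs the harm done by masking.

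(b) *Concentration of the anomalies.* Part of the neighbourhood of an anomaly near $\Sigma_A$ lies outside the data space, which protects it from masking. A normal instance near $\Sigma_N$ loses neighbours in the same way and looks more anomalous. Both effects fade as the sample grows. The comparison of $s_A$ with $\theta_ds_N$ says which is stronger.

(c) *The contamination rate.* In Theorem 4, the optimum occurs, to first order, where the error $L_N$ falls to the level $\varepsilon$. This is much earlier than the peak of $\psi\alpha^\psi$, which is near $1/\varepsilon$.

As an example, take uniform densities on $\mathcal X_N=(0,1)$ and $\mathcal X_A=(1+g,\,1+g+l)$, before rescaling. Then $s_N=2$ and $s_A=2/l$. For $0<g<1$ we have $\mu=g$, approached as $(x,y,z)\to(1+g,0,1)$. Table 1 gives the outcome.

**Table 1** The curve of 1NN on two intervals, for small $\varepsilon$

| Gap | Length of $\mathcal X_A$ | Behaviour | Optimal size |
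|---|---|---|---|
| $g=0$ | any | compliant | none |
| $0<g<1$ | $l>1/2$ | compliant | none |
| $0<g<1$ | $l<1/2$ | defiant | $\sim\ln\varepsilon/\ln(1-g)$ |

## 5 What do the results say about kNN and ensembles?

Theorem 1 applies to both, for fixed $k$ and $t$. Up to constants, the two parameters act through their product: masking an anomaly takes $k$ nearby anomalies in each of $t$ samples.

An ensemble therefore changes the order of the expected error as well as reducing the variance of the score. In Corollary 1(a), the error floor falls from order $\varepsilon$ for 1NN to order $\varepsilon^t$ for aNNE. Corollary 1(b) proves that all three detectors do far better with small samples than with large ones when rare anomalies form a dense, separated cluster.

## 6 Discussion

### 6.1 Comparison with the earlier bounds

The detector behind (1) uses only the $n\sim\mathrm{Bin}(\psi,\alpha)$ normal members of the sample. Theorem 1 covers it by setting $\varepsilon=0$ and averaging over $n$, with an empty sample counted as a tie.

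For open connected $\mathcal X$, its error is then of order $E(n+1)^{-1/d}\asymp\psi^{-1/d}$. Here the upper estimate follows from Jensen's inequality and $E(n+1)^{-1}\le1/(\alpha(\psi+1))$. Its AUC tends to 1, so its curve has no finite optimum. Anomalies must be kept in the sample for the analysis to detect gravity-defiant behaviour.

Theorem 3(a) shows that, even then, the assumptions of Ting et al. (2017) do not imply such behaviour. This does not conflict with their inequalities or their experiments. Indeed, the one dataset on which they saw no optimum had its anomalies very close to the normal clusters.

### 6.2 Scope

The constants in Theorem 1 depend on $d$, $k$ and $t$, so the choice $k=\sqrt\psi$ is not covered. Theorems 2–4 concern 1NN only. Theorem 3 leaves open the equality case $s_A=\theta_ds_N$, and the case in (c) where $W$ touches $W_\infty$ without falling below it.

## 7 Concluding remarks

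The error of a nearest neighbour anomaly detector is determined, up to constants, by a proximity term and a masking term. For 1NN, the direction in which the curve approaches its limit is given by the sign of a surface integral, whenever that integral is non-zero. With rare anomalies, more data eventually hurts when the regions share no surface and $s_A>\theta_ds_N$. Finding the corresponding exact threshold for ensembles is a natural next problem.

## Appendix: Proofs

### Proof of Lemma 1

Partition $\mathbb R^d$ into congruent half-open cubes $Q$ of diameter $h$, and put

$$T(\xi,h)=\sum_QP_A(Q)\,\phi(\xi P_A(Q)).$$

Since $Q\subseteq B(x,h)$ for $x\in Q$, we have $T(\xi,h)\le E\phi(\xi P_A(B(A,h)))$.

There are at most $n_s\le Cs^d$ cubes within distance $sh$ of $Q$, including $Q$ itself. Let $Q^*$ be one of largest mass among them. Each cube serves as $Q^*$ for at most $n_s$ cubes $Q$. Hence

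$$E\phi\big(\xi P_A(B(A,sh))\big)\le\sum_QP_A(Q^*)\,\phi\big(n_s\xi P_A(Q^*)\big)\le n_s^{m+1}\,T(\xi,h). \tag{6}$$

This proves (i).

For (ii), take $h=\psi^{-1/d}$. Divide each $Q$ into $n\le2^d\psi'/\psi$ equal subcubes of diameter at most $\psi'^{-1/d}$. At least half the mass of $Q$ lies in subcubes of mass at least $P_A(Q)/(2n)$. For $x$ in such a subcube,

$$\psi'P_A\big(B(x,\psi'^{-1/d})\big)\ge2^{-d-1}\psi P_A(Q).$$

Thus $M(\psi')\ge cT(\varepsilon\psi,h)\ge cM(\psi)$, by (6) with $s=1$. Finally, $M(1)=\varepsilon^m$. □

### Proof of Lemma 2

Let $R(x)=\max_iq_k(x;\mathcal D_i)$, so that $R/m\le S\le R$. Define $R_N$ and $R_A$ in the same way from the normal and the anomalous members of the samples, with value $\infty$ if some sample has fewer than $k$ such members.

We have $R\le R_N$, and $R(x)=R_A(x)$ whenever $R(x)<\delta(x)$. Also $R_N(N)\le1$ if it is finite. The event $S(A)\le S(N)$ implies $R(A)\le mR_N(N)$, and hence implies one of

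$$F_1:\ R_N(N)=\infty,\qquad F_2:\ \frac{\delta(A)}m\le R_N(N)\le1,\qquad F_3:\ \frac{R_A(A)}m\le R_N(N)\le1.$$

On $F_1$, some sample has at least $m$ anomalies among its first $m+k-1$ draws. So $\Pr(F_1)\le C\varepsilon^m\le CM(\psi)$ by Lemma 1(ii).

Let $y\in\mathcal X_N$ and $0\le r\le1$. Among $n$ draws, let $Y$ count the normal instances at distance less than $r$ from $y$. By (2) and $\alpha\ge1/2$,

$$\Pr(Y<k)\le2^kE\,2^{-Y}\le2^k(1-c_\ell r^d/4)^n. \tag{7}$$

Taking $r=\delta(A)/m$ gives $\Pr(F_2)\le t2^k\Phi_\lambda(\psi)$, with $\lambda=c_\ell/(4m^d)$.

Put $h=\psi^{-1/d}$. On $F_3$, the integer $j=\lfloor R_N(N)/h\rfloor$ satisfies $jh\le1$, and both of the following hold:

- some sample has fewer than $k$ normal instances at distance less than $jh$ from $N$;
- every sample has $k$ anomalies in $B(A,m(j+1)h)$.

Fix $j$, condition on $A$ and $N$, and put $\pi_j=\varepsilon P_A(B(A,m(j+1)h))$. Take a union bound over the positions of the $k$ anomalies in each sample, and apply (7) to the other $\psi-k$ draws. The two conditions hold together with probability at most

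$$(\psi\pi_j)^m\,t2^k\Big(1-\frac{c_\ell j^d}{4\psi}\Big)^{\psi-k}\le C(\psi\pi_j)^me^{-c_\ell j^d/4}.$$

The first condition alone has probability at most $Ce^{-c_\ell j^d/4}$. Using the smaller bound and then Lemma 1(i),

$$\Pr(F_3)\le C\sum_{j\ge0}e^{-c_\ell j^d/4}E\phi(\psi\pi_j)\le CM(\psi)\sum_{j\ge0}(j+1)^{d(m+1)}e^{-c_\ell j^d/4}\le CM(\psi).\quad\square$$

### Proof of Lemma 3

Let $r_0=\frac12(4c_u)^{-1/d}$. Fix $x$ and $0<r\le r_0$. By (2), $\Pr(|N-x|\le2r)\le1/4$. By Fubini's theorem,

$$E\,P(B(N,r))=\int P_N(B(z,r))\,dP(z)\le c_ur^d.$$

Markov's inequality now shows that, with probability at least $1/2$, the balls $B(x,r)$ and $B(N,r)$ are disjoint and $P(B(N,r))\le4c_ur^d\le1/2$.

Fix such an $N$. If every sample misses $B(N,r)$ and has $k$ members in $B(x,r)$, then $S(x)\le r<S(N)$. Conditioning a draw to miss $B(N,r)$ cannot lower its chance of falling in $B(x,r)$.

Also $\Pr\{\mathrm{Bin}(\psi,\pi)\ge k\}\ge c\min(1,\psi\pi)^k$. To see this, require one success in each of $k$ disjoint blocks of $\lfloor\psi/k\rfloor$ draws. Therefore

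$$\Pr\{S(x)<S(N)\}\ge c\,(1-4c_ur^d)^{t\psi}\,\phi\big(\psi P(B(x,r))\big). \tag{8}$$

First take $r=r_0h$, where $h=\psi^{-1/d}$. Then $(1-4c_ur^d)^{t\psi}\ge2^{-t}$. Use $P\ge\varepsilon P_A$, average over $x\sim P_A$, and apply Lemma 1(i) with $s=1/r_0$. This gives $L(\psi)\ge cM(\psi)$.

Next put $\Lambda=t(2/r_0)^d$. If $\delta(x)\le r_0/2$, take $r=\delta(x)+r_0h/2$. The ball $B(x,r)$ contains a ball of radius $r_0h/2$ centred in $\overline{\mathcal X_N}$, so $\psi P(B(x,r))\ge c$. Since $r\le\max\{2\delta(x),r_0h\}$, (8) and Bernoulli's inequality give

$$\Pr\{S(x)<S(N)\}\ge c\,(1-\Lambda\delta(x)^d)_+^\psi .$$

If $\delta(x)>r_0/2$, the right side is zero. Averaging gives $L(\psi)\ge c\,\Phi_\Lambda(\psi)$. □

### Proof of Corollary 1

We first introduce coordinates that are also used for Lemma 5. Choose $\varrho\in(0,1]$ such that each piece $K$ contains a ball $B(o,\varrho)$, with $o=o_K$. Let $\nu(b)$ be the outer unit normal at $b\in\partial K$, and put $\ell(b)=(b-o)\cdot\nu(b)\in[\varrho,1]$. Radial coordinates on $K$ are

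$$x=b-\tau(b-o),\quad 0<\tau<1,\qquad dx=(1-\tau)^{d-1}\ell(b)\,d\tau\,d\sigma(b). \tag{9}$$

Convexity gives $\operatorname{dist}(x,\partial K)\ge\tau\varrho$. Also $|x-b|\le\tau$.

(a) Suppose $\mathcal X$ is open and connected. Then some point of $\mathcal X$ lies in the closures of both regions. A ball in $\mathcal X$ about that point contains a small ball in $\mathcal X_N$ and a translate of it in $\mathcal X_A$. Every segment joining corresponding points of these two balls meets $\overline{\mathcal X_N}\cap\overline{\mathcal X_A}$. The projection of this intersection along the segments therefore contains a $(d-1)$-dimensional ball, and $\sigma(\Sigma_I)>0$.

Now assume $\sigma(\Sigma_I)>0$. We claim that $\Pr\{\delta(A)\le s\}\asymp s$ for $0<s\le1$. In (9), $\delta(x)\le s$ forces $\tau\le s/\varrho$, which gives the upper bound. The points with $b\in\Sigma_I$ and $\tau\le s/2$ give the lower bound. It follows that

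$$\Phi_\lambda(\psi)\le Ee^{-\lambda\psi\delta(A)^d}\le C\psi^{-1/d},\qquad\Phi_\Lambda(\psi)\ge\tfrac12\Pr\Big\{\delta(A)^d\le\frac1{2\Lambda\psi}\Big\}\ge c\psi^{-1/d}.$$

Boundedness of $f_A$ and Lemma 1(ii) give $M(\psi)\asymp\varepsilon^m$. Apply Theorem 1.

(b) Let $b_0\le\varepsilon$ be the volume of the ball. For $x$ in the ball, $P_A(B(x,\psi^{-1/d}))\asymp\min\{1,1/(\psi b_0)\}$. So $M(\psi)\asymp\min(1,\varepsilon\psi)^m$. Also $\Phi_\lambda(\psi)\le e^{-\lambda\delta_0^d\psi}$. Apply Theorem 1. □

### Proof of Lemma 4

Condition on $A=x$ and $N=y$. For the sample points $Z_i$, put $T_i=\min\{|Z_i-x|,|Z_i-y|\}$. These are independent, with the continuous distribution function $r\mapsto P(U(x,y,r))$. Hence $V$ is uniform.

Almost surely the smallest $T_i$ is unique, and no $Z_i$ is equidistant from $x$ and $y$. So the scores are not tied, and $S(x)<S(y)$ holds exactly when the minimising $Z_i$ is closer to $x$.

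Given $Z_i$, the probability that it is the minimiser is $(1-P(U(x,y,T_i)))^{\psi-1}$. Summing over $i$ and averaging gives (3). □

### Proof of Lemma 5

Consider any sequence along which $u\to0$ and $\varepsilon\to\varepsilon_*\in[0,1/2]$. Put $h=u^{1/d}$ and $\alpha_*=1-\varepsilon_*$.

*Step 1: reduction to averages over balls.* For $x\in\mathcal X_A$ and $y\in\mathcal X_N$, let $r$ be the largest radius with $P(U(x,y,r))=u$. By (2), $r\le C_0h$, where $C_0=(2/c_\ell)^{1/d}$. Write $\bar g(z)$ for the average of a function $g$ over $B(z,r)$. For $g=p$ and $g=f_A$, put

$$\Delta_g(x,y)=\frac{\bar g(x)}{\bar p(x)+\bar p(y)}-\frac{g(x)}{p(x)+p(y)}.$$

Both denominators are bounded below, so $\Delta_g$ is uniformly bounded.

Given $A=x$ and $N=y$, the event defining $H(u)$ says that $Z$ lies in $B(x,r)$ and is closer to $x$ than to $y$. If $|x-y|>2C_0h$, the two balls are disjoint and the second requirement is automatic. The conditional contributions to $H(u)/u$ and $H_A(u)/(\varepsilon u)$ are then

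$$\frac{\bar p(x)}{\bar p(x)+\bar p(y)}\qquad\text{and}\qquad\frac{\bar f_A(x)}{\bar p(x)+\bar p(y)}.$$

For the remaining pairs, both contributions are bounded. These pairs have probability $O(h^{d+1})$, since $x$ is within $2C_0h$ of the boundary of its piece and $y$ is within $2C_0h$ of $x$. Thus

$$\frac{H(u)}u-L_\infty=E\Delta_p(A,N)+O(h^2),\qquad\frac1\varepsilon\Big(\frac{H_A(u)}u-L_\infty\Big)=E\Delta_{f_A}(A,N)+O(h^2), \tag{10}$$

where the second identity is for $\varepsilon>0$.

*Step 2: only a boundary layer matters.* In (9), substitute $\tau=h\zeta/\ell(b)$, so that

$$dx=h(1-\tau)^{d-1}\,d\zeta\,d\sigma(b).$$

The *layer* consists of the points, in all pieces, with $\zeta\le\zeta_0:=C_0/\varrho$. It has volume $O(h)$, so pairs with both points in the layer contribute $O(h^2)$ to $E\Delta_g$.

If neither point is in the layer, each ball lies within a single piece. The Lipschitz condition gives $|\Delta_g|\le Ch$. Moreover, $\Delta_g=o(h)$ if $f_A$ is differentiable at $x$ and $f_N$ at $y$, because a linear term averages to zero over a centred ball. By Rademacher's theorem and dominated convergence, these pairs contribute $o(h)$.

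*Step 3: only $x$ lies in the layer.* Fix a regular point $b$ on an anomalous piece, a value $\zeta>0$, and a point $y$ interior to a normal piece.

Magnify by $1/h$ about $b$. The density $p$ converges boundedly and almost everywhere to a constant $a$ on the inner half-space and a constant $a'$ on the outer one. Here $a=\varepsilon_*f_A(b)$. If $b\in\Sigma_A$, then $a'=\alpha_*f_N(b)$, and otherwise $a'=a$. The magnified $x$ is a fixed point at depth $\zeta$ in the inner half-space.

Put $w=\alpha_*f_N(y)$ and $G(s)=w+v(s)a+(1-v(s))a'$. For each $\rho>0$,

$$h^{-d}P(U(x,y,h\rho))\to\omega\rho^dG(\zeta/\rho).$$

The limit is a sum of masses of balls of radius $\rho$ under fixed densities. It is continuous and strictly increasing in $\rho$, from $0$ to $\infty$. Hence $r/h$ converges to the unique root $\rho(\zeta)$ of $\omega\rho^dG(\zeta/\rho)=1$, and $\rho(\zeta)\le C_0$. All the ball averages therefore converge. In particular,

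$$\Delta_p(x,y)\to\frac w{G(1)}-\frac w{G(s)},\qquad s=\frac{\zeta}{\rho(\zeta)}.$$

By uniqueness of the root, $\zeta(s)=s(\omega G(s))^{-1/d}$ is a continuous increasing bijection of $[0,\infty)$, inverse to $\zeta\mapsto s$. The limit above vanishes for $s\ge1$, and $\zeta(1)=\rho(\zeta(1))\le\zeta_0$. Two integrations by parts give

$$\begin{aligned}\int_0^{\zeta_0}\Big(\frac w{G(1)}-\frac w{G(s)}\Big)d\zeta&=-\frac w{\omega^{1/d}}\int_0^1s\,G'(s)\,G(s)^{-\beta-1}\,ds\\&=\frac w{\beta\omega^{1/d}}\int_0^1\big[G(1)^{-\beta}-G(s)^{-\beta}\big]ds=-\frac{J(a,a',w)}{\beta\omega^{1/d}}.\end{aligned}$$

This is zero when $a'=a$.

After division by $h$, the contribution of these pairs to $E\Delta_p$ is the integral of a bounded function of $(b,\zeta,y)$ over a fixed space of finite measure. By dominated convergence, it tends to

$$-\frac1{\beta\omega^{1/d}}\int_{\Sigma_A}f_A(b)\,E\,J\big(\varepsilon_*f_A(b),\alpha_*f_N(b),\alpha_*f_N(N)\big)\,d\sigma(b).$$

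*Step 4: only $y$ lies in the layer.* Exchanging the roles of $x$ and $y$ reverses the sign of $\Delta_p$. The computation of Step 3 applies with $a=\alpha_*f_N(b)$ and $w=\varepsilon_*f_A(x)$, and with $a'=\varepsilon_*f_A(b)$ on $\Sigma_N$. Strict monotonicity in $\rho$ now follows from $a>0$. The limit is the first integral in (4), evaluated at $\varepsilon_*$ and divided by $\beta\omega^{1/d}$.

Steps 2–4 show that $h^{-1}E\Delta_p\to\kappa(\varepsilon_*)/\Gamma(\beta+1)$. The sequence was arbitrary, $[0,1/2]$ is compact, and $\kappa$ is continuous. With (10), this proves the first assertion uniformly in $\varepsilon$.

*Step 5: accuracy relative to $\varepsilon$.* Assume $\sigma(\Sigma_I)=0$. Then the second argument of each $J$ in (4) is zero almost everywhere. As $\varepsilon\downarrow0$, the following limits hold uniformly:

$$\varepsilon^{-1}J\big(\alpha f_N(b),0,\varepsilon f_A(x)\big)\to f_A(x)f_N(b)^{-\beta}\int_0^1(v^{-\beta}-1)\,ds,$$

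$$\varepsilon^{-1}J\big(\varepsilon f_A(b),0,\alpha f_N(y)\big)\to\beta f_A(b)f_N(y)^{-\beta}\int_0^1(1-v)\,ds.$$

Substitution in (4) gives $\kappa/\varepsilon\to\kappa_1$.

The dominated convergence argument of Steps 2–4 also shows that $h^{-1}E\Delta_{f_A}$ converges to a limit $\Xi(\varepsilon_*)$ that depends only on $\varepsilon_*$. The function $\Xi$ is continuous. Indeed, given $\varepsilon_j\to\varepsilon_*$, choose $u_j\to0$ so that the value at $(u_j,\varepsilon_j)$ is within $1/j$ of $\Xi(\varepsilon_j)$. These values converge to $\Xi(\varepsilon_*)$.

For almost every configuration in Steps 3 and 4, the ball $B(x,r)$ eventually misses $\overline{\mathcal X_N}$, because $\sigma(\Sigma_I)=0$. Then $\Delta_p=\varepsilon\Delta_{f_A}$. Consequently $\varepsilon_*\Xi(\varepsilon_*)=\kappa(\varepsilon_*)/\Gamma(\beta+1)$ for every $\varepsilon_*$. By continuity, $\Xi(0)=\kappa_1/\Gamma(\beta+1)$. The second identity in (10) completes the proof. □

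### Proof of Theorem 2

Let $F(u)=H(u)-L_\infty u$ and $w_\psi(u)=\psi(\psi-1)(1-u)^{\psi-2}$. For $\psi\ge2$, integration by parts in (3) gives

$$L(\psi)-L_\infty=\int_0^1w_\psi(u)F(u)\,du.$$

The beta integral gives

$$\int_0^1w_\psi(u)\frac{u^\beta}{\Gamma(\beta+1)}\,du=\gamma_\psi:=\frac{\Gamma(\psi+1)}{\Gamma(\psi+\beta)}\sim\psi^{-1/d},\qquad\gamma_{\psi+1}-\gamma_\psi=-\frac{\gamma_\psi}{d(\psi+\beta)}.$$

Also $w_{\psi+1}(u)-w_\psi(u)=\psi(1-u)^{\psi-2}\{2-(\psi+1)u\}$, so

$$\int_0^1|w_{\psi+1}-w_\psi|\,u^\beta\,du=O(\psi^{-\beta}).$$

Fix $\eta>0$. By Lemma 5, there is $u_0>0$, independent of $\varepsilon$, such that the remainder $F(u)-\kappa u^\beta/\Gamma(\beta+1)$ has absolute value at most $\eta u^\beta$ on $[0,u_0]$. This range contributes at most $C\eta\psi^{-1/d}$ to $L(\psi)$, and at most $C\eta\psi^{-\beta}$ to $L(\psi+1)-L(\psi)$.

On $[u_0,1]$ the remainder is uniformly bounded, and it contributes $O(\psi^2(1-u_0)^{\psi-2})$ to each. Since $\eta$ is arbitrary, the first two assertions follow.

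For (5), repeat the argument with $F(u)=(H_A(u)-L_\infty u)/\varepsilon$ and $\kappa_1$ in place of $\kappa$. This $F$ is uniformly bounded, because $H_A\le\varepsilon$ and $L_\infty\le C\varepsilon$. Lemma 5 supplies the remainder bound for all $u\le u_0$ and all sufficiently small $\varepsilon$. □

### Proof of Theorem 3

We first bound $L_N$. Suppose a confusing triple exists, and write $V_0=P_N(U(x,y,|z-x|))$. This is a continuous function of the triple.

In a confusing triple, $z$ can be moved slightly into the interior of its piece. It then lies on the boundary of $B(x,|z-x|)$ and outside $B(y,|z-x|)$. So an open part of $\mathcal X_N$ misses both balls, and $\mu<1$.

Let $\mu<\mu''<\mu'<1$. The confusing triples with $V_0<\mu''$ form a non-empty relatively open set, which has positive probability under $P_A\times P_N\times P_N$. On confusing triples, $\alpha V_0\le V\le V_0+\varepsilon$. Hence $H_N(\mu')\ge c$ for small $\varepsilon$, and $H_N(\alpha\mu)=0$. Since $H_N$ is non-decreasing and 1-Lipschitz, we obtain

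$$c(1-\mu')^\psi\le L_N(\psi)\le(1-\alpha\mu)^\psi \tag{11}$$

for all $\psi\ge1$ and all small $\varepsilon$, with $c$ depending on $\mu'$.

(a) At $\varepsilon=0$, the first integral in (4) vanishes. In the second, $J(0,f_N(b),w)$ is negative on $\Sigma_I$ and zero elsewhere. So $\kappa>0$ at $\varepsilon=0$, and $\kappa\asymp1$ for small $\varepsilon$.

Theorem 2 gives the claim for $\psi\ge\psi_0$, where $\psi_0$ does not depend on $\varepsilon$. For $\psi<\psi_0$, Corollary 1(a) gives $L(\psi)\ge c$, while $L_\infty\le C\varepsilon$. Reducing $\varepsilon$ completes this case.

(b) Here $\kappa_1<0$, so $\kappa<0$ for small $\varepsilon>0$ by Lemma 5. Both claims follow from Theorem 2.

(c) Here $\kappa_1>0$, so $\kappa>0$ for small $\varepsilon>0$, and the curve is eventually strictly decreasing. By (5), there is $\psi_0$, independent of $\varepsilon$, such that

$$L(\psi)\ge L_A(\psi)>L_\infty\qquad(\psi\ge\psi_0)$$

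for all small $\varepsilon$. If a confusing triple exists, (11) gives $L(\psi)\ge c>L_\infty$ for the remaining sizes.

If none exists, then $L=L_A$. By (3) and dominated convergence, $L(\psi)/\varepsilon\to W(\psi)$ for each fixed $\psi$. Also $L_\infty/\varepsilon\to W_\infty$. One size with $W(\psi)<W_\infty$ therefore makes the curve gravity-defiant for small $\varepsilon$. If $W(\psi)>W_\infty$ for all $\psi$, these limits settle the finitely many sizes below $\psi_0$, and the curve is gravity-compliant. □

### Proof of Theorem 4

The hypotheses give $\Sigma_I=\emptyset$ and $\kappa_1<0$. By Theorem 3(b), a minimiser exists for small $\varepsilon$, and $L(\psi_{opt})<L_\infty$.

Suppose a confusing triple exists. We showed above that $\mu<1$. By (2), $\mu\ge c_\ell\operatorname{dist}(\mathcal X_A,\mathcal X_N)^d>0$. Put $\psi_*=\ln\varepsilon/\ln(1-\mu)$, and fix $\eta\in(0,1)$.

Choose $\mu'$ in (11) sufficiently close to $\mu$. Then, for all $\psi\le(1-\eta)\psi_*$ and small $\varepsilon$,

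$$L(\psi)\ge c\,\varepsilon^{1-\eta/2}>L_\infty .$$

None of these sizes is optimal.

At $\psi_1=\lceil(1+\eta)\psi_*\rceil$, (11) gives $L_N(\psi_1)\le\varepsilon^{1+\eta+o(1)}=o(\varepsilon\psi_*^{-1/d})$. So, by (5),

$$L(\psi_1)-L_\infty=-\varepsilon(|\kappa_1|+o(1))\,\{(1+\eta)\psi_*\}^{-1/d}. \tag{12}$$

Uniformly over $\psi\ge(1+2\eta)\psi_*$, (5) also gives

$$L(\psi)-L_\infty\ge L_A(\psi)-L_\infty\ge-\varepsilon(|\kappa_1|+o(1))\,\{(1+2\eta)\psi_*\}^{-1/d}.$$

For small $\varepsilon$ this exceeds (12). Hence $1-\eta<\psi_{opt}/\psi_*<1+2\eta$. Since $\eta$ is arbitrary, $\psi_{opt}\sim\psi_*$.

Applying (5) at $\psi_{opt}$ gives $L_\infty-L(\psi_{opt})\le\varepsilon(|\kappa_1|+o(1))\psi_*^{-1/d}$. The matching lower bound follows from $L(\psi_{opt})\le L(\psi_1)$ and (12), on letting $\eta\to0$.

Finally, suppose no confusing triple exists, so that $L=L_A$. By (5), there is $\psi_0$ such that, for $\psi\ge\psi_0$ and all small $\varepsilon$,

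$$\tfrac12|\kappa_1|\,\varepsilon\,\psi^{-1/d}\le L_\infty-L(\psi)\le2|\kappa_1|\,\varepsilon\,\psi^{-1/d}.$$

Every $\psi>4^d\psi_0$ is therefore worse than $\psi_0$, and $\psi_{opt}\le4^d\psi_0$. □
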